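\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title[Approximate Markov property of DPP's]{An approximate global Markov property for determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Separation in the graph of an $L$-ensemble gives conditional independence when the separating set contains no points. We remove this restriction at an exponentially small cost. For arbitrary disjoint $A,B,C$, the conditional mutual information of $\bY_A$ and $\bY_B$ given $\bY_C$ is at most $\|K\|^{d}\tr L_A$, where $d$ is the graph distance from $A$ to $B$. The base $\|K\|$ is optimal. For determinantal processes on $\mathbb Z^n$ or $\mathbb R^n$ with bounded intensity and $\|K\|<1$, conditional mutual information decays exponentially if and only if the kernel does. The Ginibre process shows that this can fail when $\|K\|=1$.
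\end{abstract}
\maketitle

Kulesza and Taskar (see \S7.3 in \cite{KT}) asked for a description of the conditional independencies of a determinantal point process (DPP). Tadi\'c \cite{T} showed that some of them can be read from the graph $G_L$ of the non-zero entries of $L$. If $C$ separates $A$ from $B$, then $\bY_A$ and $\bY_B$ are independent given that $C$ \emph{contains no points}. The undirected Markov properties of Sadeghi and Rinaldo \cite{SR} likewise require $C$ to be vacant or fully occupied.

For large $C$ these events are usually exponentially rare. In other contexts independence can fail, however thick $C$ is. This leaves the following question:
\begin{itemize}
\item {\it Given the configuration that is actually observed on $C$, how far is a DPP from being a graphical model?}
\end{itemize}

We measure the defect by the conditional mutual information $\MI(\bY_A;\bY_B\mid\bY_C)$, which vanishes exactly when $\bY_A\perp\bY_B\mid\bY_C$. There are three main results:
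\begin{itemize}
\item every $L$-ensemble, on any graph, satisfies
$$\MI(\bY_A;\bY_B\mid\bY_C)\le\|K\|^{d(A,B)}\tr L_A$$
for all disjoint $A,B,C$, and no smaller base works (Theorem \ref{thm:graph}, Proposition \ref{prop:sharp});
\item without any sparsity, conditional information is bounded by \emph{unconditional} covariances of point counts, and this remains true for all thinned strongly Rayleigh processes (Theorems \ref{thm:chain} and \ref{thm:SR});
\item on $\mathbb Z^n$ and $\mathbb R^n$, when $\|K\|<1$, conditional information decays exponentially exactly when the kernel does, and the condition $\|K\|<1$ cannot be dropped (Theorem \ref{thm:equiv}, Proposition \ref{prop:gin}).
\end{itemize}

The closest earlier results on general contexts concern the Gibbs property. On discrete spaces it was proved by Shirai and Takahashi \cite{ST2} when the spectrum of $K$ avoids both $0$ and $1$ (see also Yoo \cite{Yoo}). In the continuum, Georgii and Yoo \cite{GY} localized the conditional intensity when $L$ has finite range and the process does not percolate. We need neither a lower bound on the spectrum nor low density. Unconditional mixing is treated in \cite{Po}. The analogous Markov property of quantum Gibbs states was recently proved in \cite{NK} (see also \cite{Ne} for free fermions). Those results do not condition on measurement outcomes, and they do not give ours.

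\section{The model and its conditional kernels}

Until \S\ref{sec:cont}, the ground set $\cY$ is finite. We fix $0<\kappa<1$ and a Hermitian matrix $K$ with $0\preceq K\preceq\kappa I$. The DPP $\bY$ is defined by $\Pr(A\subset\bY)=\det K_A$. Equivalently, $\Pr(\bY=A)=\det L_A/\det(I+L)$, where
$$L=K(I-K)^{-1},\qquad Z:=I-K=(I+L)^{-1}.$$
Every $L$-ensemble has this form, with $\kappa=\|K\|=\|L\|/(1+\|L\|)$. Note that
\begin{equation}\label{eq:order}
K\preceq L\preceq(1-\kappa)^{-1}K,\qquad I+L\preceq(1-\kappa)^{-1}I.
\end{equation}
We write $\bY_A=\bY\cap A$, $K_{AB}$ for a block of $K$, and $\F{\cdot}$ for the Frobenius (Hilbert--Schmidt) norm. Logarithms are natural.

In the proofs we assume $K\succ0$. The resulting bounds extend to singular kernels by continuity, on adding $\varepsilon I$ to $K$ or, in Section \ref{sec:graph}, to $L$.

The following facts are standard (see \cite{KT}).

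\begin{prop}\label{prop:facts}
\begin{enumerate}[(a)]
\item $\bY_U$ is a DPP with kernel $K_U$. Its $L$-kernel is
$$L^{[U]}=K_U(I-K_U)^{-1}=L_U-L_{UU^c}(I+L_{U^c})^{-1}L_{U^cU}\preceq L_U.$$
\item Given $\bY_C=T$, the process $\bY_{C^c}$ is the $L$-ensemble with kernel
$$L^{(C)}=L_{C^c}-L_{C^cT}L_T^{-1}L_{TC^c}\preceq L_{C^c}.$$
Conditioning in several stages gives the same matrix.
\item For disjoint $A,B$ we have $\Cov(|\bY_A|,|\bY_B|)=-\F{K_{AB}}^2$.
\end{enumerate}
\end{prop}

Let $K^{(C)}$ and $Z^{(C)}$ be the random matrices corresponding to $L^{(C)}$. By (b), $K^{(C)}\preceq\kappa I$. Hence every result for finite DPP's below can be applied to a conditioned process with the same $\kappa$.

For $T\subset\cY$, let $R(T)$ be $L_T^{-1}$ padded with zeros to a $\cY\times\cY$ matrix.

\begin{lema}\label{lem:mart}
We have $\E R(\bY)=Z$ and $\E[R(\bY)_{C^c}\mid\bY_C]=Z^{(C)}$. In particular, if $C\subset C'$ and $i,j\notin C'$, then $\E[K^{(C')}_{ij}\mid\bY_C]=K^{(C)}_{ij}$.
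\end{lema}
\begin{proof}
The first identity follows by differentiating $\sum_T\det L_T=\det(I+L)$ in the entries of $L$. The block of $L_{\bY}^{-1}$ indexed by $\bY\setminus C$ is the inverse of $L^{(C)}_{\bY\setminus C}$. So the second identity is the first one for the conditioned process.
\end{proof}

\noindent\emph{Remark.} The first identity is Theorem 1 in \cite{MDK}. The martingale property is due to Bufetov, Qiu and Shamov \cite{BQS}, following \cite{BLPS} and \cite{Ly}.

\section{Approximate independencies}

\subsection{Mutual information in DPP's}
Tadi\'c \cite{T} showed that $\bY_A\perp\bY_B$ as soon as the events $\bY_A=\emptyset$ and $\bY_B=\emptyset$ are independent. We start with a quantitative form of this fact. For disjoint $A,B$ put
$$\Gamma=\frac{\Pr(\bY_A=\emptyset)\Pr(\bY_B=\emptyset)}{\Pr(\bY_{A\cup B}=\emptyset)}.$$

\begin{lema}\label{lem:MI}
$$\MI(\bY_A;\bY_B)\le\log\Gamma\le\tr\big[(I+L_A)Z_{AB}Z_B^{-1}Z_{BA}\big]\le\frac{\F{K_{AB}}^2}{(1-\kappa)^2}.$$
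\end{lema}
\begin{proof}
Let $p(S,T)=\Pr(\bY_A=S,\bY_B=T)$. Fischer's inequality for $L^{[A\cup B]}$ gives
\begin{equation}\label{eq:NLC}
p(S,T)\,p(\emptyset,\emptyset)\le p(S,\emptyset)\,p(\emptyset,T).
\end{equation}
In other words,
$$p(S,T)\le\Gamma\,\Pr(\bY_A=S\mid\bY_B=\emptyset)\Pr(\bY_B=T\mid\bY_A=\emptyset).$$
Mutual information is the smallest relative entropy of $p$ with respect to a product law, so the first inequality follows.

Put $\Psi=Z_{AB}Z_B^{-1}Z_{BA}$ and $\Sigma=Z_A-\Psi$. Then $\Sigma^{-1}=I+L^{[A\cup B]}_A\preceq I+L_A$, and
$$\log\Gamma=\log\frac{\det Z_A\det Z_B}{\det Z_{A\cup B}}=\log\det(I+\Sigma^{-1}\Psi)\le\tr(\Sigma^{-1}\Psi).$$
This gives the second inequality. The third follows from \eqref{eq:order}, $Z_B\succeq(1-\kappa)I$ and $Z_{AB}=-K_{AB}$.
\end{proof}

\subsection{The effect of conditioning on the kernel}

\begin{lema}\label{lem:W}
Let $D\subset\cY$ and let $J$ be the $D\times D$ diagonal projection onto $\bY_D$. Then $W=(J-Z_D)^{-1}$ exists, and
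$$K^{(D)}=K_{D^c}-K_{D^cD}WK_{DD^c}.$$
Moreover, $\E W=0$, $W\succeq-(1-\kappa)^{-1}I$ and $\E[WK_DZ_DW]=I$.
\end{lema}
\begin{proof}
Let $H=I+L$ and let $J_T$ be the diagonal projection onto $T\subset\cY$. Since $J_THR(T)=R(T)+J_T$ and $ZH=I$, multiplying out gives
\begin{equation}\label{eq:inv}
(J_T-Z)\big(HR(T)H-H\big)=I.
\end{equation}
For $T=\bY_D$, this shows that the $D^c$ block of $(Z-J_T)^{-1}$ is $I+L^{(D)}$.

Now apply \eqref{eq:inv} to the process $\bY_D$. It gives $W=H'R'H'-H'$, where $H'=Z_D^{-1}$ and $R'\succeq0$ is the padded inverse of $L^{[D]}_{\bY_D}$. In particular $W$ exists. Block inversion of $Z-J_T$ then gives $Z^{(D)}=Z_{D^c}+K_{D^cD}WK_{DD^c}$, which is the formula for $K^{(D)}$.

We have $W\succeq-H'\succeq-(1-\kappa)^{-1}I$ and $JW=R'H'$. By Lemma \ref{lem:mart}, $\E R'=Z_D$, so $\E W=0$ and $\E[JW]=I$. Finally, substituting $Z_D=J-W^{-1}$ yields
$$WK_DZ_DW=W(Z_D-Z_D^2)W=WJ+JW-W-I,$$
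whose expectation is $I$.
\end{proof}

\begin{prop}\label{prop:step}
Let $U,V\subset D^c$, not necessarily disjoint, and let $\Delta=K^{(D)}_{UV}-K_{UV}$. Then $\E\Delta=0$ and
\begin{enumerate}[(a)]
\item $\E\F{\Delta}^2\le\kappa\min\{\F{K_{UD}}^2,\F{K_{DV}}^2\}$;
\item $\E\F{\Delta}\le\frac{2}{1-\kappa}\F{K_{UD}}\F{K_{DV}}$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $\Delta=-K_{UD}WK_{DV}$, so $\E\Delta=0$. Since $K^2\preceq\kappa K$,
$$K_{DV}K_{VD}\preceq(K^2)_D-K_D^2\preceq\kappa K_D-K_D^2\preceq\kappa K_DZ_D.$$
Thus $\E[WK_{DV}K_{VD}W]\preceq\kappa I$. This gives the first bound in (a), and the second is symmetric.

For (b), put $W_+=W+(1-\kappa)^{-1}I\succeq0$. By Cauchy--Schwarz,
$$\E\F{K_{UD}W_+K_{DV}}\le\big(\E\F{K_{UD}W_+^{1/2}}^2\ \E\F{W_+^{1/2}K_{DV}}^2\big)^{1/2}=\frac{\F{K_{UD}}\F{K_{DV}}}{1-\kappa}.$$
The remaining term $(1-\kappa)^{-1}K_{UD}K_{DV}$ satisfies the same bound.
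\end{proof}

\noindent\emph{Remark.} Without the factor $\kappa$, part (a) is essentially the variance estimate used for tail triviality in \cite{Ly} and \cite{BQS}. We will gain this factor once for each layer between $A$ and $B$.

\subsection{Conditional information and ordinary covariances}
For disjoint $U,V,C$ put
$$v(U,V\mid C)=-\E\Cov(|\bY_U|,|\bY_V|\mid\bY_C),\qquad v(U,V)=v(U,V\mid\emptyset).$$
This is symmetric and additive in $U$ and $V$, and it equals $\E\F{K^{(C)}_{UV}}^2$. Apply Lemma \ref{lem:MI} and Proposition \ref{prop:step}(a) given $\bY_C$. For disjoint sets we get
\begin{gather}
\MI(\bY_A;\bY_B\mid\bY_C)\le(1-\kappa)^{-2}v(A,B\mid C),\label{eq:M}\\
v(U,V\mid C)\le v(U,V\mid C\cup D)\le v(U,V\mid C)+\kappa\,v(U,D\mid C).\label{eq:T}
\end{gather}

\begin{thm}\label{thm:chain}
Let $A,B,C$ be disjoint and let $A=\Lambda_0\subset\Lambda_1\subset\dots\subset B^c$ be an infinite, eventually constant sequence of sets. Then
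$$\MI(\bY_A;\bY_B\mid\bY_C)\le\frac1{1-\kappa}\sum_{j\ge0}\kappa^j\,v(\Lambda_j,\Lambda_{j+1}^c).$$
\end{thm}
\begin{proof}
For $\Lambda\subset B^c$ put $m(\Lambda)=v(\Lambda,B\mid(\Lambda\cup B)^c)$. Let $\Lambda\subset\Lambda'\subset B^c$ and $O=(\Lambda'\cup B)^c$. By \eqref{eq:T} with $U=B$,
\begin{equation}\label{eq:m}
m(\Lambda)\le v(B,\Lambda\mid O)+\kappa\,v(B,\Lambda'\setminus\Lambda\mid O)=(1-\kappa)v(\Lambda,B\mid O)+\kappa\,m(\Lambda').
\end{equation}
By \eqref{eq:T} with $U=\Lambda$,
$$v(\Lambda,B\mid O)\le v(\Lambda,B)+v(\Lambda,O)=v(\Lambda,(\Lambda')^c).$$
Iterating along the sequence gives $m(A)\le(1-\kappa)\sum_j\kappa^jv(\Lambda_j,\Lambda_{j+1}^c)$. Since $v(A,B\mid C)\le m(A)$ by \eqref{eq:T}, the claim follows from \eqref{eq:M}.
\end{proof}

A random set $\bX\subset\cY$ is \textbf{strongly Rayleigh} if $\E\prod_{i\in\bX}z_i$ is stable, that is, non-zero whenever all $\operatorname{Im}z_i>0$. Examples are DPP's and $k$-DPP's. The \textbf{$\kappa$-thinning} of $\bX$ keeps each point independently with probability $\kappa$.

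We use the following facts from \cite{BBL}. The class is closed under restriction, conditioning on coordinates and external fields. Its members have non-positive pairwise covariances and satisfy \eqref{eq:NLC}. Each member is the restriction of a member of constant cardinality on a larger set. We also use that a real stable polynomial in $s,t$ of degree $k$ equals $\pm\det(sP+tQ+S)$, for real symmetric $k\times k$ matrices with $P,Q\succeq0$. This consequence of the Helton--Vinnikov theorem is proved in \cite{BB}.

\begin{thm}\label{thm:SR}
Theorem \ref{thm:chain} holds whenever $\bY$ is the $\kappa$-thinning of a strongly Rayleigh set $\bX$.
\end{thm}
\begin{proof}
Only \eqref{eq:M} and \eqref{eq:T} were used. Given $\bY_C=T$, the law of $\bX$ is reweighted by $1_{T\subset\bX}(1-\kappa)^{|\bX_C\setminus T|}$. So $\bY_{C^c}$ is again the $\kappa$-thinning of a strongly Rayleigh set, and we may take $C=\emptyset$. Note that $\bY$ is itself strongly Rayleigh, since thinning replaces $z_i$ by $1-\kappa+\kappa z_i$.

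Fix a point $z$ with $p=\Pr(z\in\bX)>0$; points with $p=0$ can be deleted. Put $\sigma=\Var|\bY_{\{z\}}|=\kappa p(1-\kappa p)$. In an extension of $\bX$ of constant cardinality, the covariances of $1_{z\in\bX}$ with the other coordinates are non-positive and sum to $-p(1-p)$. Hence
$$v(z,\{z\}^c)\le\kappa^2p(1-p)\le\kappa\sigma.$$
The law of total covariance gives
$$v(U,V\mid z)=v(U,V)+v(U,z)\,v(z,V)/\sigma.$$
The left inequality in \eqref{eq:T} follows by induction on $|D|$. So does the right one: for $D=D'\cup\{z\}$,
\begin{align*}
v(U,V\mid D)&\le v(U,V\mid z)+\kappa\,v(U,D'\mid z)\\
&\le v(U,V)+\kappa\,v(U,D')+v(U,z)\,v(z,V\cup D')/\sigma\\
&\le v(U,V)+\kappa\,v(U,D).
\end{align*}

For \eqref{eq:M}, note that \eqref{eq:NLC} again gives $\MI(\bY_A;\bY_B)\le\log\Gamma$. Write
$$f(s,t)=\E s^{|\bX_A|}t^{|\bX_B|}=\pm\det(sP+tQ+S).$$
The polynomial $f(t,t)$ has full degree and no positive roots, so $P+Q\succ0$ and $S\succeq0$. Since $f(1,1)=1$, after a congruence we have $f=\det(I+(s-1)P+(t-1)Q)$ with $P+Q\preceq I$. Let $G$ be $P^{1/2}$ stacked on top of $Q^{1/2}$. Then $(|\bY_A|,|\bY_B|)$ has the law of the two block counts of the DPP with kernel $\kappa GG^T\preceq\kappa I$. Both $\Gamma$ and $v(A,B)$ depend only on this law, so Lemma \ref{lem:MI} gives $\log\Gamma\le(1-\kappa)^{-2}v(A,B)$.
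\end{proof}

\section{Distance in the graph of the $L$-ensemble}\label{sec:graph}

The graph $G_L$ joins $i\ne j$ when $L_{ij}\neq0$. The matrix $K$ is usually dense even when $L$ is sparse, so we follow a different quantity. Fix $A$, and for disjoint $B,C\subset A^c$ define the $A\times A$ matrix
$$\Phi(B\mid C)=\E\big[Z^{(C)}_{AB}(Z^{(C)}_B)^{-1}Z^{(C)}_{BA}\big].$$
By Lemma \ref{lem:MI} and $L^{(C)}_A\preceq L_A$,
\begin{equation}\label{eq:MPhi}
\MI(\bY_A;\bY_B\mid\bY_C)\le\tr\big[(I+L_A)\Phi(B\mid C)\big].
\end{equation}
The map $(X,P)\mapsto XP^{-1}X^*$ is jointly convex for the order $\preceq$ on $P\succ0$. By Lemma \ref{lem:mart} and Jensen's inequality, $\Phi(B\mid C)$ therefore increases with $C$. Also, block inversion of $I+L$ gives
\begin{equation}\label{eq:Phi0}
\Phi(A^c\mid\emptyset)=Z_A-(I+L_A)^{-1}=(I+L_A)^{-1}L_{AA^c}Z_{A^c}L_{A^cA}(I+L_A)^{-1}.
\end{equation}

The next lemma says that observing one separating layer contracts $\Phi$.

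\begin{lema}\label{lem:layer}
If $\cY$ is the disjoint union of $A,D,B$ and $L_{AB}=0$, then
$$\Phi(B\mid D)\preceq\kappa\,\Phi(D\cup B\mid\emptyset).$$
\end{lema}
\begin{proof}
Put $X=L_{DA}(I+L_A)^{-1}$, $L'=L^{[A^c]}$ and $T=\bY_D$. Inverses of $T\times T$ matrices are padded with zeros to $D\times D$. Since $L_{AB}=0$, \eqref{eq:Phi0} reads
$$\Phi(D\cup B\mid\emptyset)=Z_A-(I+L_A)^{-1}=X^*Z_DX.$$
The first equality in \eqref{eq:Phi0}, applied given $\bY_D$, and Lemma \ref{lem:mart} give
$$\Phi(B\mid D)=Z_A-\E(I+L^{(D)}_A)^{-1}.$$
We compute the $A$ block of the inverse of
$$\begin{bmatrix}I+L_A&L_{AT}\\L_{TA}&L_T\end{bmatrix}$$
through each of its two Schur complements. This gives
$$(I+L^{(D)}_A)^{-1}=(I+L_A)^{-1}+X^*(L'_T)^{-1}X.$$
Therefore
$$\Phi(B\mid D)=X^*\big(Z_D-\E(L'_T)^{-1}\big)X.$$
By \eqref{eq:order} for the processes $\bY_{A^c}$ and $\bY_D$, we have $(1-\kappa)L'_D\preceq K_D\preceq L^{[D]}$. Hence, by Lemma \ref{lem:mart} for $\bY_D$,
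$$\E(L'_T)^{-1}\succeq(1-\kappa)\,\E(L^{[D]}_T)^{-1}=(1-\kappa)Z_D,$$
and the claim follows.
\end{proof}

\begin{thm}\label{thm:graph}
Let $\bY$ be an $L$-ensemble and let $A,B,C$ be disjoint. If the distance from $A$ to $B$ in $G_L$ is at least $d\ge1$, then
$$\MI(\bY_A;\bY_B\mid\bY_C)\le\min\big\{\|K\|^{d}\tr L_A,\ \|K\|^{d-1}\F{L_{AA^c}}^2\big\}.$$
\end{thm}
\begin{proof}
Take $\kappa=\|K\|$. Let $C_j$ be the set of vertices at distance $1,\dots,j$ from $A$, and $B_j$ the set of vertices at distance more than $j$. Put $C'=C\cap C_{d-1}$. Then $B\cup(C\setminus C')\subset B_{d-1}$. By the chain rule, \eqref{eq:MPhi} and the monotonicity of $\Phi$,
$$\MI(\bY_A;\bY_B\mid\bY_C)\le\MI(\bY_A;\bY_{B_{d-1}}\mid\bY_{C'})\le\tr\big[(I+L_A)\Phi(B_{d-1}\mid C_{d-1})\big].$$
For $j\ge1$ no edge joins $A\cup C_{j-1}$ to $B_j$, so $L^{(C_{j-1})}_{AB_j}=0$. We apply Lemma \ref{lem:layer} given $\bY_{C_{j-1}}$, with $D=C_j\setminus C_{j-1}$, and average. This gives $\Phi(B_j\mid C_j)\preceq\kappa\,\Phi(B_{j-1}\mid C_{j-1})$. So the information is at most $\kappa^{d-1}t$, where $t=\tr[(I+L_A)\Phi(A^c\mid\emptyset)]$.

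The last expression in \eqref{eq:Phi0} gives $t\le\F{L_{AA^c}}^2$. The middle one, with \eqref{eq:order}, gives
$$t=\tr(L_A-K_A-L_AK_A)\le\tr(L_A-K_A)\le\kappa\tr L_A.\qedhere$$
\end{proof}

The second bound involves only the edges leaving $A$. Neither bound depends on $|\cY|$, $B$ or $C$ except through $d$. As a consequence, every $L$-ensemble is close to a Bayesian network with local parents, of the kind introduced by Vecchia \cite{Ve} for Gaussian fields.

\begin{cor}\label{cor:BN}
Order $\cY$ arbitrarily, and let $\pi(i)$ be the set of $j<i$ within distance $r$ of $i$ in $G_L$. Let $P$ be the law of $\bY$. Let $P_r$ be the Bayesian network in which $i$ has parents $\pi(i)$ and the same conditional law given them as under $P$. Then
$$\KL(P\,\|\,P_r)\le\|K\|^{r+1}\tr L.$$
\end{cor}
\begin{proof}
The left side equals $\sum_i\MI(\bY_{\{i\}};\bY_{\{j<i\}\setminus\pi(i)}\mid\bY_{\pi(i)})$.
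\end{proof}

\noindent\emph{Remark.} It is necessary to average over the context. On $\{0,\dots,d\}$ let $L$ be tridiagonal with entries $-1,2,-1$, so that $\|K\|\le4/5$. Given that $C=\{1,\dots,d-1\}$ is fully occupied,
$$L^{(C)}=\begin{bmatrix}1+1/d&-1/d\\-1/d&1+1/d\end{bmatrix},$$
and the two endpoints have a covariance of order $d^{-2}$. When $L$ is also bounded below, exponential decay in every context follows from the decay of inverses of sparse matrices \cite{DMS}. That rate degenerates as the lower bound tends to $0$.

\begin{prop}\label{prop:sharp}
Let $0<\theta<\kappa<1$. For all large $d$ there are an $L$-ensemble with $\|K\|\le\kappa$ and a partition $\cY=\{a\}\cup B\cup C$, with $a$ at distance $d$ from $B$, such that
$$\MI(\bY_{\{a\}};\bY_B\mid\bY_C)\ge\theta^d.$$
The degrees of $G_L$ are bounded independently of $d$.
\end{prop}
\begin{proof}
Let $\mathbb T$ be the $q$-ary tree of depth $d-1$, and let $C$ be its edge set. Add a vertex $\partial$. Join it to the root by an edge $a$, and to each leaf by $q$ parallel edges, which form $B$. Let $\nabla$ be the signed incidence matrix with rows indexed by $\cY$ and columns by the vertices of $\mathbb T$. These vertices all have degree $q+1$, and the adjacency matrix of $\mathbb T$ has norm at most $2\sqrt q$. So $\|\nabla\|^2\le(\sqrt q+1)^2$. Put
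$$L=w\nabla\nabla^T,\qquad w=\frac{\kappa}{(1-\kappa)(\sqrt q+1)^2},\qquad s=1+(q+1)w.$$
Then $\|K\|\le\kappa$, and $a$ is at distance $d$ from $B$. Since $qw/s\to\kappa$ as $q\to\infty$, we can fix $q\ge2$ with $qw/s>\theta$.

Give the edges in $\cY$ weight $w$, and join each vertex of $\mathbb T$ to $\partial$ by one more edge, of weight $1$. By the Cauchy--Binet formula, $\bY$ is the intersection of $\cY$ with the weighted random spanning tree of this graph. Given $\bY_C$, each component of the forest $\bY_C$ is joined to $\partial$ by exactly one edge, chosen proportionally to weight.

Let $t$ be the number of vertices in the component of the root, and suppose that this component contains a leaf. The events that its edge to $\partial$ is $a$, and that this edge lies in $B$, are disjoint. Each has conditional probability at least $w/(st)$. So the product of the conditional laws of $\bY_{\{a\}}$ and $\bY_B$ gives mass at least $x=(w/(st))^2$ to a null set of their joint law. The information in this context is therefore at least $-\log(1-x)\ge x$.

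Now run Wilson's algorithm \cite{Wi} with sink $\partial$, starting at the root. With probability $(qw/s)^d$ the first walk goes straight down and leaves through $B$. Condition on such a path. A vertex at distance $k$ from it in $\mathbb T$ joins the component of the root only if the walk started there hits the path before $\partial$. By comparison with simple random walk on the $(q+1)$-regular tree, this has probability at most $q^{-k}$. There are at most $dq^k$ such vertices for each $0\le k<d$, so the conditional mean of $t$ is at most $d^2$. By Jensen's inequality,
$$\MI(\bY_{\{a\}};\bY_B\mid\bY_C)\ge(w/s)^2(qw/s)^d\,d^{-4}.\qedhere$$
\end{proof}

\section{Kernels of infinite range}

\subsection{Exponentially decaying kernels}
If $K$ has exponential tails, the layers in Theorem \ref{thm:chain} must be thick, and the resulting bound is only $e^{-c\sqrt d}$. To get a true exponential we use first moments, and prove a recursion whose error terms involve the unknown quantity itself. This strategy comes from the Simon--Lieb inequality \cite{Si} and the finite-volume criteria for Anderson localization \cite{ASFH}.

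Fix $B\neq\emptyset$. For $\Lambda\subset B^c$ put
$$\tau(\Lambda)=\E\F{K^{((\Lambda\cup B)^c)}_{\Lambda B}}.$$
If $\Lambda$ is the disjoint union of sets $U_i$, then $\tau(\Lambda)\le\sum_i\tau(U_i)$. This follows from the triangle inequality, Lemma \ref{lem:mart} and Jensen's inequality.

\begin{lema}\label{lem:SL}
Let $\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_p=B^c$, $D_j=\Lambda_{j+1}\setminus\Lambda_j$ and $\varepsilon_j=\F{K_{\Lambda_0D_j}}$. Then
$$\tau(\Lambda_0)\le\sqrt\kappa\,\tau(\Lambda_1)+\F{K_{\Lambda_0B}}+\frac2{1-\kappa}\sum_{j=1}^{p-1}j\,\varepsilon_j\,\tau(\Lambda_{j+1}).$$
\end{lema}
\begin{proof}
Let $\E_j$ denote expectation given the configuration outside $\Lambda_j\cup B$, and let $K^j$ be the corresponding conditional kernel. Then $K^p=K$, and $K^j$ arises from $K^{j+1}$ by conditioning on $\bY_{D_j}$. Put
$$\nu_j=\F{K^j_{\Lambda_jB}},\qquad\beta_j=\F{(K^j-K)_{\Lambda_0\Lambda_j}}.$$
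The increments $K^j-K^{j+1}$ are conditionally centred, so Proposition \ref{prop:step}(a) gives
\begin{align*}
\E_{j+1}\nu_j^2&\le\F{K^{j+1}_{\Lambda_jB}}^2+\F{K^{j+1}_{D_jB}}^2=\nu_{j+1}^2,\\
\E_{j+1}\beta_j^2&\le\F{(K^{j+1}-K)_{\Lambda_0\Lambda_j}}^2+\F{K^{j+1}_{\Lambda_0D_j}}^2\le(\beta_{j+1}+\varepsilon_j)^2.
\end{align*}
Let $u_j=\E[(\beta_{j+1}+\varepsilon_j)\nu_{j+1}]$. By conditional Cauchy--Schwarz,
$$\E[\beta_j\nu_j]\le u_j=\E[\beta_{j+1}\nu_{j+1}]+\varepsilon_j\tau(\Lambda_{j+1}).$$
Since $\beta_p=0$, it follows that $u_j\le\sum_{i=j}^{p-1}\varepsilon_i\tau(\Lambda_{i+1})$.

Now write
$$K^0_{\Lambda_0B}=K_{\Lambda_0B}+\sum_{j=0}^{p-1}(K^j-K^{j+1})_{\Lambda_0B}.$$
By Proposition \ref{prop:step}(a), the term $j=0$ has $\E_1$-expected norm at most $\sqrt\kappa\,\nu_1$, hence expected norm at most $\sqrt\kappa\,\tau(\Lambda_1)$. By Proposition \ref{prop:step}(b), each term with $j\ge1$ has expected norm at most
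$$\frac2{1-\kappa}\,\E\big[\F{K^{j+1}_{\Lambda_0D_j}}\F{K^{j+1}_{D_jB}}\big]\le\frac{2u_j}{1-\kappa}.$$
Summing over $j$ proves the lemma.
\end{proof}

Suppose that $\cY$ is partitioned into \textbf{cells} $Q_x$, $x\in\mathbb Z^n$, which may be empty. Let $|\cdot|$ be the maximum norm on $\mathbb Z^n$, and put $\delta(x)=\min\{|x-y|:Q_y\cap B\neq\emptyset\}$.

\begin{prop}\label{prop:exp}
Assume that $\tr K_{Q_x}\le M$ and $\F{K_{Q_xQ_y}}\le Me^{-\alpha|x-y|}$ for all $x,y$, where $\alpha>0$. There are $c_1,c_2>0$, depending only on $n,M,\alpha,\kappa$, such that for all disjoint $A,B,C$
\begin{equation}\label{eq:exp}
\MI(\bY_A;\bY_B\mid\bY_C)\le c_1\sum_{x:\,Q_x\cap A\ne\emptyset}e^{-c_2\delta(x)}.
\end{equation}
\end{prop}
\begin{proof}
Let $\ell$ be a large integer, with $c_2=\ell^{-2}\le\alpha/2$. Put
$$\Lambda(x,r)=\bigcup_{|y-x|\le r}Q_y\setminus B,\qquad S=\max_x\,e^{c_2\delta(x)}\tau(\Lambda(x,0)).$$
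Then $S<\infty$, because $\cY$ is finite. Fix $x$ and write $\tau_i=e^{c_2\delta(x)}\tau(\Lambda(x,i\ell))$. Since $\tau$ is subadditive and $\delta$ is $1$-Lipschitz,
\begin{equation}\label{eq:taui}
\tau_i\le(2i\ell+1)^ne^{i/\ell}S.
\end{equation}

For $0\le i<\ell$, apply Lemma \ref{lem:SL} with $\Lambda_j=\Lambda(x,(i+j)\ell)$. Put $M_\ell=(3\ell^2)^nM\sum_{z\in\mathbb Z^n}e^{-\alpha|z|/2}$. Summing over pairs of cells, and using \eqref{eq:taui}, we get for $j\ge1$
$$\varepsilon_j\le M_\ell e^{-\alpha j\ell/2},\qquad\F{K_{\Lambda_0B}}\le M_\ell e^{1-c_2\delta(x)},\qquad\tau_{i+j+1}\le(5j\ell^2)^ne^{1+j}S.$$
Hence $\tau_i\le\sqrt\kappa\,\tau_{i+1}+eM_\ell+\eta_\ell S$, where
$$\eta_\ell=\frac{2M_\ell}{1-\kappa}\sum_{j\ge1}j(5j\ell^2)^ne^{1+j-\alpha j\ell/2}\longrightarrow0\qquad(\ell\to\infty).$$
We iterate $\ell$ times and bound $\tau_\ell$ by \eqref{eq:taui}:
$$\tau_0\le\Big(e(3\ell^2)^n\kappa^{\ell/2}+\frac{\eta_\ell}{1-\sqrt\kappa}\Big)S+\frac{eM_\ell}{1-\sqrt\kappa}.$$
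Choose $\ell=\ell(n,M,\alpha,\kappa)$ so that the bracket is at most $1/2$. Taking the maximum over $x$ gives $S\le2eM_\ell/(1-\sqrt\kappa)$.

It remains to return to second moments. For $\Lambda=\Lambda(x,0)$, the conditional kernel $K'$ in the definition of $\tau(\Lambda)$ satisfies
$$\F{K'_{\Lambda B}}^2\le\tr K'_\Lambda\le\tr L_\Lambda\le M/(1-\kappa).$$
So $m(\Lambda)\le\sqrt{M/(1-\kappa)}\,\tau(\Lambda)$, with $m$ as in the proof of Theorem \ref{thm:chain}. The first inequality in \eqref{eq:m} shows that $m$ is increasing. Together with \eqref{eq:T}, this gives
$$v(A\cap Q_x,B\mid C)\le m(A\cap Q_x)\le m(\Lambda(x,0))\le\sqrt{M/(1-\kappa)}\,Se^{-c_2\delta(x)}.$$
Now sum over $x$ and use \eqref{eq:M}.
\end{proof}

\subsection{Processes on $\mathbb Z^n$ and $\mathbb R^n$}\label{sec:cont}
The constants above do not depend on the number of elements in a cell, so we can pass to the continuum. Let $\mu$ be a Radon measure on $\mathbb R^n$, such as Lebesgue measure or counting measure on $\mathbb Z^n$. Let $K$ be a locally trace class operator on $L^2(\mu)$ with $0\preceq K\preceq\kappa I$, and let $\bY$ be its DPP. Put $Q_x=x+[0,1)^n$ and $K_{AB}=1_AK1_B$.

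For disjoint Borel sets $A,B,C$, conditional information is given by
$$\MI(\bY_A;\bY_B\mid\bY_C)=\sup_\xi\big[\Ent(\xi\mid\bY_C)-\Ent(\xi\mid\bY_{B\cup C})\big].$$
Here $\Ent$ is Shannon entropy, and $\xi$ ranges over finite-valued functions of the configuration in a bounded part of $A$.

\begin{lema}\label{lem:limit}
\begin{enumerate}[(a)]
\item If $0\preceq K_p\preceq\kappa I$ are trace class operators converging in trace norm, then their DPP's converge in total variation.
\item Theorem \ref{thm:chain}, with $v(U,V)=\F{K_{UV}}^2$, and Proposition \ref{prop:exp} hold in the present setting.
\end{enumerate}
\end{lema}
\begin{proof}
(a) The density of the $k$-point configurations is the diagonal of the operator $\det(I-K_p)\wedge^kL_p$, where $L_p=K_p(I-K_p)^{-1}$. These operators converge in trace norm, so the densities converge in $L^1$ for every $k$. All the laws, including the limit, have mass one, and the claim follows.

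(b) Fix $\xi$. By martingale convergence of conditional entropies, we may replace the space by a large bounded set $U$. Take increasing finite partitions of $U$ that generate its Borel sets and refine $A,B,C$, the cells and the sets $\Lambda_j$. Let $\Pi_p$ be the projections onto the corresponding step functions. Then $K_p=\Pi_pK_U\Pi_p\to K_U$ in trace norm.

The DPP of $K_p$ is a finite DPP on the parts of the partition, with an independent $\mu$-uniform point placed in each chosen part. These positions do not change the conditional information. Compression by $\Pi_p$ does not increase any of the norms or traces in the two statements, so both hold for $K_p$. Finally, the conditional entropy of a variable with a fixed finite range is continuous in total variation, and we conclude by (a).
\end{proof}

\begin{thm}\label{thm:equiv}
Suppose that $\|K\|<1$ and $\sup_x\tr K_{Q_x}<\infty$. Then the following are equivalent:
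\begin{enumerate}[(a)]
\item $\F{K_{Q_xQ_y}}\le Me^{-\alpha|x-y|}$ for some $M,\alpha>0$ and all $x,y$;
\item $\MI(\bY_{Q_x};\bY_{Q_y})\le Me^{-\alpha|x-y|}$ for some $M,\alpha>0$ and all $x\ne y$;
\item \eqref{eq:exp} holds for some $c_1,c_2>0$ and all disjoint Borel sets $A,B,C$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma \ref{lem:limit} shows that (a) implies (c), and (b) is a special case of (c). Assume (b). The $k$-th factorial moment of $|\bY_{Q_x}|$ is at most $(\tr K_{Q_x})^k$, so the fourth moments are uniformly bounded. By the Cauchy--Schwarz and Pinsker inequalities, for $x\ne y$,
$$\F{K_{Q_xQ_y}}^2=\big|\Cov(|\bY_{Q_x}|,|\bY_{Q_y}|)\big|\le\mathrm{const}\cdot\MI(\bY_{Q_x};\bY_{Q_y})^{1/4}.$$
Also $\F{K_{Q_x}}^2\le\tr K_{Q_x}$, so (a) holds.
\end{proof}

This covers the Gaussian and Whittle--Mat\'ern DPP's of spatial statistics, in every dimension and at every intensity below the maximal one. For kernels with power-law decay we have the following bound. It has the same order as the direct bound on the unconditional covariance $\F{K_{AB}}^2$.

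\begin{cor}
Suppose that $\|K\|\le\kappa<1$ and $\F{K_{Q_xQ_y}}\le M|x-y|^{-s}$ for $x\neq y$, where $2s>n+1$. Let $A$ be a cube of $h^n$ cells, all with $\delta(x)\ge d$, where $1\le d\le h$ are integers. Then, for every $C$ disjoint from $A\cup B$,
$$\MI(\bY_A;\bY_B\mid\bY_C)\le c(n,s,M,\kappa)\,h^{n-1}d^{\,n+1-2s}.$$
\end{cor}
\begin{proof}
Choose $\rho\in(0,1)$ with $\kappa\rho^{n+1-2s}<1$. Let $\Lambda_j$ be $A$ enlarged by $\lfloor d(1-\rho^j)\rfloor$ layers of cells. A cell in $\Lambda_j$ and a cell outside $\Lambda_{j+1}$ differ by some $z$ with $|z|\ge g_j=d(1-\rho)\rho^j$. Each $z$ occurs at most $n|z|(3h)^{n-1}$ times. Hence $v(\Lambda_j,\Lambda_{j+1}^c)\le\mathrm{const}\cdot h^{n-1}g_j^{n+1-2s}$, and Theorem \ref{thm:chain} gives the claim.
\end{proof}

\subsection{A kernel of norm one}
The Ginibre process is the DPP on $\mathbb C$ with the projection kernel
$$K(z,w)=\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2},\qquad|K(z,w)|=\pi^{-1}e^{-|z-w|^2/2}.$$
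By Theorem \ref{thm:equiv}, its $\kappa$-thinning satisfies \eqref{eq:exp} for every $\kappa<1$. The process itself does not.

\begin{prop}\label{prop:gin}
Let $\bY$ be the Ginibre process, $A=\{|z|<1\}$, $C=\{1\le|z|<r\}$ and $B=\{|z|\ge r\}$. There is $c>0$ such that $\MI(\bY_A;\bY_B\mid\bY_C)\ge cr^{-4}$ for all $r\ge2$.
\end{prop}
\begin{proof}
Ghosh and Peres \cite{GP} proved that $|\bY_A|$ is almost surely a function of $\bY_{B\cup C}$. Let $g(\bY_C)$ be a most likely value of $|\bY_A|$ given $\bY_C$. Put $\mathcal E=\{|\bY_A|=g(\bY_C)\}$ and $\varepsilon=\Pr(\mathcal E^c)$. The entropy of a discrete law is at least one minus its largest atom, so
$$\MI(\bY_A;\bY_B\mid\bY_C)\ge\Ent(|\bY_A|\mid\bY_C)\ge\varepsilon.$$

Let $P^a$ be the reduced Palm measure at $a$, and let $A'\subset B$ be the unit disc centred at $r+1$. Deleting a point of $A$ changes $|\bY_A|$ but not $\bY_C$. Deleting a point of $A'$ changes neither. Since $\E|\bY_A|^2=\E|\bY_{A'}|^2\le2$, the Campbell formula gives
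\begin{align*}
\frac1\pi\int_AP^a(\mathcal E)\,da&\le\E[|\bY_A|1_{\mathcal E^c}]\le\sqrt{2\varepsilon},\\
\frac1\pi\int_{A'}P^b(\mathcal E^c)\,db&=\E[|\bY_{A'}|1_{\mathcal E^c}]\le\sqrt{2\varepsilon}.
\end{align*}
So there are $a\in A$ and $b\in A'$ with $P^a(\mathcal E)+P^b(\mathcal E^c)\le2\sqrt{2\varepsilon}$.

To bound this sum from below, let $K_p$ be the kernel of the $p$-point Ginibre ensemble. Its reduced Palm measure $P_p^a$ has density proportional to $\prod_i|z_i-a|^2$ with respect to the $(p-1)$-point ensemble. It is also the DPP with kernel $K_p-K_p(\cdot,a)K_p(a,\cdot)/K_p(a,a)$, and the same formula holds for $P^a$ (see \cite{ST1}). With $q_p^a(z)=|K_p(z,a)|^2/K_p(a,a)$ we therefore have
$$J_p:=\KL(P_p^a\|P_p^b)+\KL(P_p^b\|P_p^a)=\int\log\frac{|z-a|^2}{|z-b|^2}\,\big(q_p^b(z)-q_p^a(z)\big)\,dz.$$
Since $|K_p(z,a)|\le\pi^{-1}e^{-(|z|-|a|)^2/2}$, dominated convergence applies. For a standard complex Gaussian $\zeta$ and Euler's constant $\gamma$,
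$$\lim_pJ_p=2\,\E\log\frac{|\zeta+a-b|^2}{|\zeta|^2}\le2\log(1+|a-b|^2)+2\gamma.$$
The Bretagnolle--Huber inequality states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\KL(P\|P')}$. Using the smaller of the two relative entropies, we get $P_p^a(\mathcal E)+P_p^b(\mathcal E^c)\ge\frac12e^{-J_p/2}$.

The event $\mathcal E$ depends only on the disc $A\cup C$. There the Palm kernels converge in trace norm, and their norms are at most $\|K_{A\cup C}\|=1-e^{-r^2}<1$. By Lemma \ref{lem:limit}(a),
$$2\sqrt{2\varepsilon}\ge\frac{e^{-\gamma}}{2(1+(r+3)^2)}.\qedhere$$
\end{proof}

\noindent\emph{Remark.} The polynomial overlap of distant Palm measures used here is known in physics as the algebraic off-diagonal order of Girvin and MacDonald \cite{GM}.

\section{Final remarks}

Theorem \ref{thm:graph} and Corollary \ref{cor:BN} show that $G_L$ can be used as a graphical model for typical observations. One replaces neighbourhoods by balls of logarithmic radius, and the only spectral information needed is $\|K\|$. On discrete spaces we can also pass to $\cY\setminus\bY$. This gives the same results when $K\succeq(1-\kappa)I$, with the graph of $K^{-1}$ in place of $G_L$.

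The case $\|K\|=1$ is not settled. Proposition \ref{prop:gin} shows that fast decay of the kernel is then not enough. However, the Ginibre kernel is not a function of $z-w$. We do not know whether Theorem \ref{thm:equiv} holds for all convolution kernels, for example for the Gaussian DPP at its maximal intensity. Also, the example in Proposition \ref{prop:sharp} has exponential growth, and we do not know the best rate on a lattice of fixed dimension.

\end{document}
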